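# Tight worst-case complexity of safeguarded SVRG with a diagonal Barzilai–Borwein metric on nonconvex problems: random versus fixed epoch lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Liu, Dai and Sun analyzed VM-SVRG, a mini-batch proximal SVRG method with a diagonal Barzilai–Borwein (BB) metric. We observe that their stepsize hypothesis forces the metric to be a constant multiple of the identity after the first epoch. We then determine the complexity when the BB rule is free to act. Take $n$ components, batch size $b\le n^{2/3}$, at most $\lfloor n/b\rfloor$ inner steps, a scalar initial metric, the upper safeguard $b/(16Ln^{2/3})$ and an inactive lower safeguard. For large $n$ and small $\epsilon$, reaching $\|\nabla F\|^2\le\epsilon$ on smooth nonconvex problems with initial gap $\Delta$ and unrestricted dimension takes $\Theta((n/b^2+n^{2/3})L\Delta/\epsilon)$ expected component gradients in the worst case. The term $n/b^2$ depends on the uniformly random length of the inner loop, and it becomes $n/b$ if the length is fixed. It also becomes $n/b$ if a convex regularizer, even an $\ell_1$ penalty, is allowed and stationarity is measured at stepsize $1/L$. With bounded batch size, the method is therefore no better than proximal gradient descent in the worst case.

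*Key words and phrases.* Nonconvex optimization, variance reduction, Barzilai–Borwein method, variable metric, lower complexity bound.

## 1. Introduction

Consider the problem

$$\min_{w\in\mathbb R^d}P(w)=F(w)+R(w),\qquad F(w)=\frac1n\sum_{i=1}^nf_i(w),\tag{1}$$

with smooth, possibly nonconvex $f_i$ and convex $R$. Let $L$ be the smoothness constant, $\Delta$ the initial gap, and $\epsilon$ the tolerance on the squared gradient norm or its proximal analogue. In this section we count component gradients in units of $L\Delta/\epsilon$, so that proximal gradient descent (Prox-GD) costs $O(n)$.

The stochastic variance reduced gradient (SVRG) method [10, 23] costs $O(n^{2/3})$ when $R=0$ [2, 20]. For its proximal version with batch size $b$, the analyses in [15, 21] give $O(n/\sqrt b+b)$. Modified methods avoid the need for large batches [1, 19]. Recursive estimators attain $O(\sqrt n)$ [8, 19], which is optimal [18].

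To reduce tuning, Tan et al. [22] computed the SVRG stepsize by the BB formula [3]. They used the differences $s_k$ and $y_k$ of consecutive snapshots and of their gradients. Nonconvex versions were given by Ma et al. [17], who stabilize the denominator, and by Li and Giannakis [13], who use regularization. For strongly convex problems, the effect of the choice of snapshot is studied in [14]. Without safeguards, BB iterations can fail to converge [4].

The VM-SVRG method of Yu, Liu, Dai and Sun [24] has three features that matter here.

- Its diagonal metric lies between the positive BB stepsize $\|s_k\|/\|y_k\|$ of [5] and the long BB stepsize.
- Both stepsizes are multiplied by $2b/m$, where $m$ is the maximal number of inner steps.
- The actual number of inner steps is uniformly random, as in [12].

The theorems of [24] give the complexity of proximal SVRG. As Proposition 3.1 shows, they apply only when a safeguard overrides the BB rule at every update.

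We find the worst-case complexity of VM-SVRG in a regime where the rule is active. Under the parameter choices of the abstract, stated precisely in Corollary 4.4, it is

$$\Theta(n/b^2+n^{2/3})\quad\text{if }R=0\text{ and the epoch length is random.}$$

It is $\Theta(n/b+n^{2/3})$ if the length is fixed or if a convex regularizer is allowed. The factor $b^2$ does not follow from the usual estimate $\|s_k\|/\|y_k\|\ge1/L$, which gives only $b$. We know of no earlier nonconvex analysis that improves on this estimate, or that separates random from fixed epoch lengths by matching bounds.

The intuition is as follows. Take $L=\epsilon=1$, and suppose that the stepsizes of an epoch add up to $N$. The objective then drops by about $N$, so smoothness forces $\|s_k\|\gtrsim\sqrt N$. At a random time the gradient has its typical size, so $\|y_k\|\lesssim1$. The next stepsizes therefore add up to at least about $b\sqrt N$, and the fixed point is $N\approx b^2$. With a fixed length, large gradients can be placed exactly at the snapshots. With an $\ell_1$ penalty, coordinates that never move can inflate $y_k$.

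Section 2 recalls the method. Section 3 proves the upper bounds. Section 4 constructs the matching examples and compares complexities, and Section 5 concludes.

## 2. The VM-SVRG method

We write $\|\cdot\|$ for the Euclidean norm and $\Pi_{[p,q]}$ for the projection onto $[p,q]$. A quotient with zero denominator is read as $+\infty$. We allow any *gain* $\beta\ge2$. The method of [24] has $\beta=2b$ and random lengths.

**Algorithm 1 (VM-SVRG).** The input consists of $\tilde w_0=w^0$, integers $m,b\ge1$, positive probabilities $q_1,\dots,q_n$, a weight $\omega>0$, safeguards $0\le\underline\alpha\le\overline\alpha$, and $U_0=\alpha_0\mathbb I$ with $0<\alpha_0\le\overline\alpha$. Epoch $k=0,1,\dots$ has three steps.

1. Draw $t_k$ uniformly from $\{1,\dots,m\}$ (*random lengths*), or put $t_k=m$ (*fixed lengths*).

2. Put $w_0^k=\tilde w_k$. For $t=0,\dots,t_k-1$, draw $i_1,\dots,i_b$ independently with law $q$ and compute
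$$v_t^k=\nabla F(\tilde w_k)+\frac1b\sum_{j=1}^b\frac{\nabla f_{i_j}(w_t^k)-\nabla f_{i_j}(\tilde w_k)}{nq_{i_j}},$$
$$w_{t+1}^k=\arg\min_w\Big\{(v_t^k)^Tw+\tfrac12(w-w_t^k)^TU_k^{-1}(w-w_t^k)+R(w)\Big\}.$$

3. Put $\tilde w_{k+1}=w_{t_k}^k$ and form $U_{k+1}$ by (2) below.

For $k\ge1$ let $s_k=\tilde w_k-\tilde w_{k-1}$, $y_k=\nabla F(\tilde w_k)-\nabla F(\tilde w_{k-1})$ and $r_k=\|s_k\|/\|y_k\|$. Set

$$\underline\alpha_k=\Pi_{[\underline\alpha,\overline\alpha]}\Big(\frac{\beta r_k}m\Big),\qquad\overline\alpha_k=\Pi_{[\underline\alpha,\overline\alpha]}\Big(\frac\beta m\frac{\|s_k\|^2}{|s_k^Ty_k|}\Big).$$

The metric $U_k$ is diagonal, with entries

$$u_k^{(i)}=\Pi_{[\underline\alpha_k,\overline\alpha_k]}\left(\frac{s_k^{(i)}y_k^{(i)}+\omega u_{k-1}^{(i)}}{(y_k^{(i)})^2+\omega}\right).\tag{2}$$

## 3. Convergence analysis

The following assumptions hold throughout.

**Assumption 1.** *$R$ is proper, closed and convex, and $P(w^0)-\inf P\le\Delta<\infty$.*

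**Assumption 2.** *Each $\nabla f_i$ is $L_i$-Lipschitz. We put $L=\max_iL_i/(nq_i)$.*

This $L$ is the constant $L_\Omega$ of [24], and $\nabla F$ is $L$-Lipschitz. We measure stationarity by the quantity in the proximal Polyak–Łojasiewicz (PL) inequality [11]:

$$\mathcal D(w)=-2L\min_z\Big\{\nabla F(w)^T(z-w)+\frac L2\|z-w\|^2+R(z)-R(w)\Big\}.\tag{3}$$

It equals $\|\nabla F(w)\|^2$ when $R=0$, and it dominates the squared gradient mapping with stepsize $1/L$. The sublinear bounds of [24] evaluate such measures at the algorithm's own stepsize, which can be more demanding when $R\ne0$.

Call $w$ *$\epsilon$-stationary* if $\mathcal D(w)\le\epsilon$. Let $K_\epsilon$ be the least $k$ such that $w^0$ or some iterate of the first $k$ epochs is $\epsilon$-stationary. Let $\tilde K_\epsilon\ge K_\epsilon$ be the least $k$ such that the snapshot $\tilde w_k$ is $\epsilon$-stationary. Define

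$$\ell=L\overline\alpha,\qquad H=m\ell,\qquad B_1=\min\{\beta,H\},\qquad B_2=\min\{\beta^2,H\}.$$

The letters $C,C_1,C_2$ denote absolute constants.

Our upper bounds use only that $U_k$ is symmetric, is determined before epoch $k$, and satisfies

$$0\prec U_0\preceq\overline\alpha\mathbb I,\qquad\min\{\overline\alpha,\beta r_k/m\}\,\mathbb I\preceq U_k\preceq\overline\alpha\mathbb I\quad(k\ge1).\tag{4}$$

Theorems 3.4, 3.7 and 3.8 of [24] all impose the hypothesis of the next proposition, or a stronger one.

**Proposition 3.1.** *Let $\beta=2b$ and $m=\lfloor n/b\rfloor$. If $U_k\preceq\frac{b^{3/2}}{3Ln}\mathbb I$ for some $k\ge1$, then $U_j=\overline\alpha\mathbb I$ for all $j\ge1$.*

*Proof.* We have $r_j\ge1/L$ for all $j$, and $\beta/(mL)\ge2b^2/(Ln)>b^{3/2}/(3Ln)$. Thus (4) forces $\overline\alpha<\beta/(mL)$. Hence $\underline\alpha_j=\overline\alpha_j=\overline\alpha$ for all $j\ge1$. □

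To make room for the BB rule, the rest of this section assumes only that

$$L\overline\alpha\le\frac1{16}\min\Big\{1,\Big(\frac b{m^2}\Big)^{1/3}\Big\}.\tag{5}$$

With $\rho=\ell^2m/b$, this gives

$$\ell\le\tfrac1{16},\qquad\rho H\le16^{-3},\qquad\rho\le16^{-2}m^{-1/3}.\tag{6}$$

When studying one epoch, we condition on its start and drop the index $k$. We generate all $m$ inner steps, independently of $t_k$, and pass to the variables $x=U^{-1/2}w$ without renaming the functions. Then $F$ and every $f_i/(nq_i)$ are $\ell$-smooth, and

$$x_{t+1}=\operatorname{prox}_R(x_t-g_t-e_t),\qquad g_t=\nabla F(x_t).$$

Given the past, $e_t$ is an average of $b$ independent centered vectors. Each has second moment at most $\ell^2\|x_t-x_0\|^2$ and norm at most $2\ell\|x_t-x_0\|$. Therefore

$$\mathbb E_te_t=0,\qquad\mathbb E_t\|e_t\|^2\le\frac{\ell^2}b\|x_t-x_0\|^2,\qquad\mathbb E_t\|e_t\|^4\le\frac{48\ell^4}{b^2}\|x_t-x_0\|^4.\tag{7}$$

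For the last bound, expand the fourth power and note that at most $3b^2$ terms have nonzero mean.

### 3.1. General convex regularizers

Small batches are usually handled through a Moreau envelope [6, 9]. That envelope depends on the metric, so we prove descent of $P$ itself. The proof uses a moving comparison point, an idea from last-iterate analyses [16, 25].

**Lemma 3.2.** *Suppose (5) holds and $a\mathbb I\preceq U\preceq\overline\alpha\mathbb I$ with $a>0$. For every $1\le T\le m$,*

$$\mathbb E[P(w_T)]\le P(w_0)-\frac a9\sum_{t=0}^{T-1}\mathbb E[\mathcal D(w_t)].$$

*Proof.* Let $z\in\operatorname{dom}R$ be determined by $x_0,\dots,x_t$. Strong convexity of the proximal subproblem and $\ell$-smoothness of $F$ give

$$\begin{aligned}P(x_{t+1})\le{}&P(z)+\tfrac{1+\ell}2\|z-x_t\|^2-\tfrac12\|z-x_{t+1}\|^2+e_t^T(z-x_t)\\&-e_t^T(x_{t+1}-x_t)-\tfrac{1-\ell}2\|x_{t+1}-x_t\|^2.\end{aligned}$$

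The second line is at most $\|e_t\|^2$. By (7) and $2\ell^2/b\le\ell/2$,

$$\mathbb E_t[P(x_{t+1})]\le P(z)+\tfrac{1+2\ell}2\|z-x_t\|^2-\tfrac12\mathbb E_t\|z-x_{t+1}\|^2+\tfrac{2\ell^2}b\|z-x_0\|^2.\tag{8}$$

For $t<T$, let $\hat w_t$ attain the minimum in (3) at $w_t$. Put $\eta=a/(71\overline\alpha)$ and $h_t=\eta U^{-1/2}(\hat w_t-w_t)$. Then $71\ell\|h_t\|^2\le\eta L\|\hat w_t-w_t\|^2$. Smoothness of $F$ and convexity of $R$ yield

$$P(x_t+h_t)-P(x_t)+35\ell\|h_t\|^2\le-\frac\eta{2L}\mathcal D(w_t)=-\frac a{142\ell}\mathcal D(w_t).\tag{9}$$

Put $h_T=0$, $\theta=16\ell$ and $\theta_t=\max\{\theta,1/(T+1-t)\}$. These weights satisfy

$$\theta_T=1,\qquad\theta_{t+1}(1-\theta_t)\le\theta_t,\qquad\theta_{t+1}\le2\theta_t.$$

Starting from $z_{-1}=x_0$, define for $0\le t\le T$

$$d_t=x_t-z_{t-1},\qquad z_t=z_{t-1}+\theta_td_t+\theta h_t.$$

Then $d_0=0$ and $z_T=x_T$. Moreover, $z_t$ is the convex combination of $z_{t-1}$, $x_t$ and $x_t+h_t$ with weights $1-\theta_t$, $\theta_t-\theta$ and $\theta$. Since $P+\frac\ell2\|\cdot-z_{t-1}\|^2$ is convex,

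$$\begin{aligned}P(z_t)-P(z_{t-1})\le{}&\theta_t[P(x_t)-P(z_{t-1})]+\ell\theta_t\|d_t\|^2\\&+\theta[P(x_t+h_t)-P(x_t)+\ell\|h_t\|^2].\end{aligned}\tag{10}$$

The second line vanishes for $t=T$. By (9), it is at most $-\frac{17}8\theta^2\|h_t\|^2-\frac a9\mathcal D(w_t)$ for $t<T$.

Next, $x_t-z_t=(1-\theta_t)d_t-\theta h_t$, so the Cauchy–Schwarz inequality gives

$$\|x_t-z_t\|^2\le\Big(1-\frac{\theta_t}2\Big)\Big[(1-\theta_t)\|d_t\|^2+\frac{2\theta^2}{\theta_t}\|h_t\|^2\Big].$$

As $(1+2\ell)(1-\theta_t/2)\le1-3\theta_t/8$, we obtain for $t<T$

$$\tfrac{1+2\ell}2\theta_{t+1}\|x_t-z_t\|^2\le\big(\tfrac12\theta_t-\tfrac3{16}\theta_t^2\big)\|d_t\|^2+2\theta^2\|h_t\|^2.\tag{11}$$

Sum (10) over $0\le t\le T$. Bound $P(x_{t+1})-P(z_t)$ by (8) with $z=z_t$, and use (11) and $\ell\le\theta_t/16$. With $Z=\sum_{t=0}^T(\theta_t^2\|d_t\|^2+\theta^2\|h_t\|^2)$, the result is

$$\mathbb E[P(x_T)]-P(x_0)\le-\frac a9\sum_{t<T}\mathbb E[\mathcal D(w_t)]-\frac18\mathbb E[Z]+\frac{2\ell^2}b\sum_{t<T}\theta_{t+1}\mathbb E\|z_t-x_0\|^2.$$

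For $t<T$ we have $\|z_t-x_0\|^2\le2mZ$. Also

$$\sum_{t<T}\theta_{t+1}\le16H+1+\ln m\le16H+3m^{1/3}.$$

By (6), the last term of the preceding estimate is at most $4\rho(16H+3m^{1/3})\mathbb E[Z]\le\mathbb E[Z]/16$. □

**Theorem 3.3.** *Suppose (5) holds. Let $\mathcal K=\tilde K_\epsilon$ for random lengths and $\mathcal K=K_\epsilon$ for fixed lengths. Then*

$$\mathbb E[\mathcal K]\le3+\frac{18L\Delta}{B_1\epsilon}.$$

*Proof.* Condition on the start of an epoch $k\ge1$ with $\mathcal K>k$, and let $p$ be the conditional probability that $\mathcal K=k+1$.

The expected number of $t<t_k$ with $\mathcal D(w_t^k)>\epsilon$ is at least $m(1/2-p)$. For fixed lengths this is immediate. For random lengths it holds because $\mathbb E[t_k]\ge m/2$, while the expected number of $\epsilon$-stationary points among $w_1^k,\dots,w_m^k$ is $mp$.

By (4), Lemma 3.2 applies with $a=B_1/(mL)$. The expected decrease of $P$ in this epoch is thus at least $\frac{B_1\epsilon}{9L}(\frac12-p)$. In epoch $0$ it is nonnegative. Summing up to any finite horizon $J$ gives

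$$\Delta\ge\frac{B_1\epsilon}{9L}\Big(\frac12\sum_{k=1}^{J}\Pr(\mathcal K>k)-1\Big).$$

Let $J\to\infty$. □

If $\underline\alpha=\overline\alpha$, so that the stepsize is constant after epoch $0$, the same proof gives the bound with $H$ in place of $B_1$.

### 3.2. Smooth problems with random epoch lengths

Now let $R=0$. Within an epoch, put

$$S_t=\sum_{j=0}^t\|g_j\|^2=\sum_{j=0}^t\nabla F(w_j)^TU\nabla F(w_j),\qquad\delta_t=F(w_0)-F(w_t).$$

The next metric depends on the realized decrease $\delta_t$, so a bound in expectation is not enough.

**Lemma 3.4.** *Suppose $R=0$ and (5) holds. Then $\mathbb E[\delta_t]\ge\mathbb E[S_t]/4$ for $1\le t\le m$. Moreover, for every $A>0$,*

$$\Pr\big(A/2\le S_t\le A\text{ and }\delta_t<S_t/6\text{ for some }1\le t\le m\big)\le C/H.$$

*Proof.* Define

$$V_t=\sum_{j<t}e_j,\qquad M_t=\sum_{j<t}g_j^Te_j,\qquad Q_t=\sum_{j<t}\|e_j\|^2.$$

Smoothness gives $\delta_t\ge(1-\ell)S_{t-1}+M_t-\ell Q_t$. It also gives $\|g_t\|\le(1+\ell)\|g_{t-1}\|+\ell\|e_{t-1}\|$, whence $S_t\le\frac94S_{t-1}+2\ell Q_t$. Consequently,

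$$\delta_t\ge\tfrac13S_t+M_t-2\ell Q_t.\tag{12}$$

Summing the updates gives

$$\|x_t-x_0\|^2\le2mS_t+2\|V_t\|^2.\tag{13}$$

By (7), (13) and $\mathbb E\|V_j\|^2=\mathbb E[Q_j]$, we have $\mathbb E[Q_t]\le2\rho m\mathbb E[S_t]+2\rho\mathbb E[Q_t]$. Hence

$$2\ell\mathbb E[Q_t]\le8\rho H\mathbb E[S_t]\le\mathbb E[S_t]/512.$$

Since $\mathbb E[M_t]=0$, the first claim follows from (12).

Let $\tau$ be the first $j$ with $S_j>A$, or $\|V_j\|^2>mA$, or $j=m$. Put $\sigma^2=4\rho A$. For $j<\tau$, (7) and (13) give $\mathbb E_j\|e_j\|^2\le\sigma^2$ and $\mathbb E_j\|e_j\|^4\le48\sigma^4$.

Let $\hat Q_t=Q_t-\sum_{j<t}\mathbb E_j\|e_j\|^2$. The martingales $V$, $M$ and $\hat Q$, stopped at $\tau$, have second moments at most $m\sigma^2$, $A\sigma^2$ and $48m\sigma^4$. By Doob's inequality, the bounds

$$\|V_t\|^2\le mA,\qquad|M_t|\le A/24,\qquad2\ell\hat Q_t\le A/48\qquad(t\le\tau)$$

all hold outside an event of probability $O(\rho+\ell^2m\rho^2)$. By (6), this probability is $O(1/H)$.

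Suppose they hold and $A/2\le S_t\le A$. Then $t\le\tau$, and $2\ell Q_t\le A/48+8\rho HA\le A/24$. Now (12) gives $\delta_t\ge S_t/3-A/12\ge S_t/6$. □

**Theorem 3.5.** *Suppose $R=0$, the lengths are random, and (5) holds. Then*

$$\mathbb E[\tilde K_\epsilon]\le C\Big(\frac{L\Delta}{B_2\epsilon}+\ln\beta\Big).$$

*Proof.* Rescale $w$ and $F$ so that $L=\epsilon=1$, and write $B=B_2$. If $B<2$, then $B=B_1$ and Theorem 3.3 applies. So assume $B\ge2$.

Let $\mathbb E^k$ denote expectation given the start of epoch $k$. Let $S^k$ and $\delta^k$ be the values of $S_{t_k}$ and $\delta_{t_k}$ in that epoch. Define

$$G_k=\|\nabla F(\tilde w_k)\|,\qquad N_k=\min\{B,\beta r_k\},\qquad\xi_k=\ln(B/S^k).$$

We use $\xi_k$ only for $k<\tilde K_\epsilon$, where $G_k>1$ and hence $S^k>0$. For $k\ge1$, (4) gives $U_k\succeq(N_k/m)\mathbb I$. Since $\beta\ge\sqrt B$ and $r_k\ge1$, we also have $\sqrt B\le N_k\le B$.

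*Step 1: a large decrease forces a long secant.* Let $\chi_k=\frac12\ln B$ if $1\le S^k\le B^2$ and $\delta^k<S^k/6$, and let $\chi_k=0$ otherwise. Cover $[1,B^2]$ by dyadic intervals and apply Lemma 3.4. Since $B\le H$, this gives $\mathbb E^k[\chi_k]=O(\ln^2B/H)=O(1)$.

We claim that, whenever $G_k,G_{k+1}>1$,

$$\ln\frac B{N_{k+1}}\le\frac12|\xi_k|+\ln G_k+\ln G_{k+1}+2+\chi_k.\tag{14}$$

The left side is at most $\frac12\ln B$, so (14) holds if $S^k\notin[1,B^2]$ or $\chi_k>0$. It also holds if $r_{k+1}=\infty$. In the remaining case,

$$\|s_{k+1}\|\le r_{k+1}(G_k+G_{k+1})\le2r_{k+1}G_kG_{k+1},$$

and smoothness yields

$$S^k/6\le\delta^k\le G_k\|s_{k+1}\|+\tfrac12\|s_{k+1}\|^2\le4r_{k+1}^2G_k^2G_{k+1}^2.$$

Since $N_{k+1}\ge\min\{B,\sqrt B\,r_{k+1}\}$ and $\frac12\ln24<2$, (14) follows.

*Step 2: the gradient at a random time is not exceptionally large.* The function

$$\psi(S)=S^{-1}e^{-|\ln(B/S)|/4}$$

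is decreasing and has integral $8$ over $(0,\infty)$. Put $Y_k=N_kG_{k+1}^2\psi(S^k)$. Because $t_k$ is uniform and $U_k\succeq(N_k/m)\mathbb I$,

$$\mathbb E^k[Y_k]=\frac{N_k}m\sum_{t=1}^m\mathbb E^k\big[\|\nabla F(w_t^k)\|^2\psi(S_t)\big]\le\mathbb E^k\sum_{t=1}^m(S_t-S_{t-1})\psi(S_t)\le8.$$

When $G_{k+1}>0$, the inequality $\ln Y_k\le Y_k$ reads

$$2\ln G_{k+1}\le\ln\frac B{N_k}-\xi_k+\frac14|\xi_k|+Y_k.\tag{15}$$

*Step 3: summation.* Let $\Phi_k=\ln(B/N_k)+\ln\max\{G_k,1\}\ge0$. For $1\le k\le\tilde K_\epsilon-2$, adding (14) and (15) gives

$$\Phi_{k+1}-\Phi_k\le-\xi_k+\tfrac34|\xi_k|+2+\chi_k+Y_k.$$

Choose $C_1$ with $\mathbb E^k[2+\chi_k+Y_k]\le C_1$. Then choose $C_2$ such that

$$-\xi+\tfrac34|\xi|\le-(C_1+1)+C_2e^{-\xi}\qquad\text{for all }\xi\in\mathbb R.$$

For $\tau=\min\{\tilde K_\epsilon,J\}$, telescoping gives

$$(C_1+1)(\tau-2)\le\Phi_1+\sum_{k=1}^{\tau-1}\Big(2+\chi_k+Y_k+\frac{C_2S^k}B\Big).$$

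The event $\{\tau>k\}$ is known at the start of epoch $k$, and Lemma 3.4 gives $\mathbb E\sum_{k<\tau}S^k\le4\Delta$. Therefore

$$\mathbb E[\tau]\le2(C_1+1)+\mathbb E[\Phi_1]+4C_2\Delta/B.$$

Finally, $\mathbb E[G_1^2]\le2\mathbb E[F(\tilde w_1)-\inf F]\le2\Delta$. By Jensen's inequality,

$$\mathbb E[\Phi_1]\le\tfrac12\ln B+\tfrac12\ln(1+2\Delta)\le\ln B+\Delta/B.$$

Let $J\to\infty$ and use $B\le\beta^2$. □

### 3.3. The proximal PL case

**Corollary 3.6.** *Suppose (5) holds, the lengths are random, and $\mathcal D(w)\ge2\gamma(P(w)-\inf P)$ on $\operatorname{dom}R$ for some $\gamma>0$. Put $\kappa=L/\gamma$ and let $0<\epsilon\le\Delta/2$. Without restarts, the expected number of epochs until a snapshot has gap at most $\epsilon$ is*

$$O\big((1+\kappa/B_1)\ln(\Delta/\epsilon)\big).$$

*If $R=0$, it is also $O\big((\ln\beta+\kappa/B_2)\ln(\Delta/\epsilon)\big)$.*

*Proof.* A $\gamma\Delta$-stationary snapshot has gap at most $\Delta/2$. Theorems 3.3 and 3.5 bound the expected time to reach one. Their proofs use only (4), so they can be applied again from that snapshot with $\Delta/2$ in place of $\Delta$. Repeat this $\lceil\log_2(\Delta/\epsilon)\rceil$ times. □

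## 4. Worst-case examples

In every example we take $f_i=nq_iF$ with $F$ being $L$-smooth, and $L_i=nq_iL$. Then Assumption 2 holds and $v_t^k=\nabla F(w_t^k)$ exactly. The slow progress is therefore caused by the stepsize rule and not by sampling noise.

### 4.1. Two lemmas

Call the *scalar method* the limit $\omega=\infty$ of Algorithm 1:

$$U_k=u_k\mathbb I,\qquad u_0=\alpha_0,\qquad u_k=\Pi_{[\underline\alpha_k,\overline\alpha_k]}(u_{k-1}).\tag{16}$$

**Lemma 4.1.** *Consider an instance as above with $R=\lambda\|\cdot\|_1$, $\lambda\ge0$. Suppose that, for every admissible sequence of lengths, the first $K$ epochs of the scalar method have $y_k\ne0$ and contain no $\epsilon$-stationary point. Then for each $\omega>0$ there is an instance of the same form, with the same $L$ and initial gap, on which Algorithm 1 surely has $K_\epsilon>K$. It has $R=0$ if $\lambda=0$.*

*Proof.* On $(\mathbb R^d)^D$ define

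$$\hat F(w_1,\dots,w_D)=\frac1D\sum_{l=1}^DF(\sqrt D\,w_l),\qquad\hat R=\frac\lambda{\sqrt D}\|\cdot\|_1.$$

This instance is $L$-smooth and has the same infimum. The isometry $w\mapsto(w,\dots,w)/\sqrt D$ preserves $P$ and $\mathcal D$, and maps gradients to gradients. Start from the image of $w^0$. By (2), the run is the image of a run on the original instance with $\omega$ replaced by $D\omega$.

The bounds $\underline\alpha_k$ and $\overline\alpha_k$ are continuous in $(s_k,y_k)$ wherever $s_k\ne0$, because they are capped by $\overline\alpha$. By induction on $k$, the iterates of the first $K$ epochs converge to those of (16) as $D\to\infty$. There are finitely many sequences of lengths, and $\mathcal D$ is continuous. Hence a sufficiently large $D$ works for all of them. □

Our basic function is separable. Its coordinates leave an unstable equilibrium one after another, which is loosely related to the chain of saddle points in [7]. Put

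$$\Lambda(x)=\min\{|x|,2-x\},\qquad\phi(x)=\int_x^2\Lambda(v)\,dv,\qquad W(x)=\sum_{j=1}^J\phi(x_j).$$

The function $\phi$ is $1$-smooth, $\phi\le1$ on $[0,2]$, and $\phi(x)\ge\frac12\operatorname{dist}(x,[0,2])^2$.

For gradient steps with stepsizes $u\in(0,\frac12]$, define the *clock* $c$ as the sum of $\log_2(1+u)$ over the steps taken so far. Each step advances the clock by an amount in $[u,2u)$.

**Lemma 4.2.** *Consider gradient steps with stepsizes in $(0,\frac12]$.*

*(i) On $\phi$, an iterate started at $2^{-\vartheta}$ with $\vartheta\ge0$ increases within $(0,2)$. It satisfies $x=2^{c-\vartheta}$ while $c\le\vartheta$, and $\Lambda(x)=2-x\le2^{1+\vartheta-c}$ once $c\ge\vartheta$.*

*(ii) On $W$, start at $x_j=2^{-j}$. While $c<J$, some $j$ has $\Lambda(x_j)\ge\frac12$. Let $s_x$ and $y_x$ be the changes in $x$ and $\nabla W$ over consecutive steps that advance the clock by $\tau$, and put $\mu=\min\{\tau,1\}$. Then*

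$$\|s_x\|^2\le12(1+\tau)\mu^2.$$

*If the final clock is less than $J$, then also $\|y_x\|\ge\mu/4$.*

*Proof.* (i) While $x\le1$, a step multiplies $x$ by $1+u$. When $c\ge\vartheta$ first holds, we have $c<\vartheta+1$ and $1\le x<2$. Each later step multiplies $2-x$ by $1-u\le(1+u)^{-1}$.

(ii) For $j=\lfloor c\rfloor+1$ we have $x_j\in[\frac12,1)$. Choosing this $j$ at the final clock gives $\|y_x\|\ge\frac12(1-2^{-\tau})\ge\mu/4$.

By (i), the indices $j\ge c$ contribute at most $2$ to $\sum_j\Lambda(x_j)$, and the others at most $4$. Hence $\|s_x\|_1\le6\tau$. Also $\|s_x\|_\infty\le\min\{2,\tau\}\le2\mu$. Thus $\|s_x\|^2\le12\tau\mu\le12(1+\tau)\mu^2$. □

### 4.2. The lower bounds

Condition (5) is not needed here. The next theorem allows upper safeguards as large as $2/L$, the value used in the nonconvex experiments of [24]. Its condition on $\underline\alpha$ makes the lower safeguard inactive.

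**Theorem 4.3.** *Fix the parameters of Algorithm 1 with $\overline\alpha\le2/L$, $\underline\alpha\le\beta/(mL)$ and $H\ge1$. Let $L\Delta/\epsilon\ge2^{17}H$. In each of the cases*

- *(a) $R=0$, either length rule, and $B=B_2$;*
- *(b) $R$ a positive multiple of $\|\cdot\|_1$, either length rule, and $B=B_1$;*
- *(c) $R=0$, fixed lengths, and $B=B_1$,*

*there is an instance satisfying Assumptions 1 and 2 on which, surely,*

$$K_\epsilon\ge2^{-17}\frac{L\Delta}{B\epsilon}.$$

*Proof.* Rescale so that $L=4$ and $\epsilon=1/8$. This preserves $H$ and $L\Delta/\epsilon$, and replaces $\omega$ by another positive number. Now $\overline\alpha\le\frac12$, $m\overline\alpha=H/4$ and $\Delta\ge4096H$. In case (c) we may assume $\beta<H$, since otherwise $B_1=B_2$ and (a) applies. Put

$$K=\Big\lfloor\frac\Delta{4096B}\Big\rfloor\ge1,\qquad J=\lceil H+1600BK\rceil.$$

It suffices to show $K_\epsilon>K$. By Lemma 4.1, we may work with the scalar method (16).

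*Step 1: the instances.* Start with $x_j=2^{-j}$ for $1\le j\le J$, and add a coordinate $z$ starting at $\sqrt{160H}$.

In case (a), take $F=W(x)+\frac12z^2$.

In case (b), add $p\in\mathbb R^J$ starting at $0$, and take

$$F=W(x)+\tfrac12z^2+p^Tx+\tfrac12\|p\|^2-3\Big(z+\sum_jx_j\Big),\qquad R=3\|(x,z,p)\|_1.$$

In case (c), add $\zeta\in\mathbb R^K$ starting at $\zeta_i=\sqrt\beta\,2^{-\vartheta_i}$, where the numbers $\vartheta_i\ge0$ are chosen in Step 2. Take

$$F=W(x)+\tfrac12z^2+\beta\sum_{i=1}^K\phi(\zeta_i/\sqrt\beta).$$

Each $F$ is $2$-smooth, and $P\ge0$. To check the latter in case (b), put $e_j=\operatorname{dist}(x_j,[0,2])$ and note that

$$\phi(x_j)+p_jx_j+\tfrac12p_j^2+3|p_j|\ge\tfrac12(e_j-|p_j|)^2.$$

The initial value of $P$ is at most $J+80H+BK\le82H+1601BK\le\Delta$.

In all cases, $x$ performs gradient steps on $W$, and each step multiplies $z$ by $1-u_k$. In case (b) this holds because soft thresholding cancels the linear term on the positive coordinates. It also keeps $p=0$, since $0<x_j<3$. The $z$-components of $s_k$ and $y_k$ are equal and nonzero, so $y_k\ne0$.

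*Step 2: timing in case (c).* For $\vartheta\in[0,KH]^K$, let $\Theta_k(\vartheta)$ be the clock at snapshot $k$, for $1\le k\le K$. Each epoch advances the clock by at most $H/2$. The run depends continuously on its starting point, because $s_k\ne0$. Thus $\Theta$ maps the cube continuously into itself.

By Brouwer's theorem, we can choose $\vartheta$ with $\Theta(\vartheta)=\vartheta$. The coordinate $\zeta_k$ then reaches its steepest point $\sqrt\beta$ exactly at snapshot $k$. By (4),

$$\vartheta_{k+1}-\vartheta_k\ge mu_k\ge\beta/4\ge\tfrac12\qquad(1\le k<K).\tag{17}$$

*Step 3: the first update removes any advantage of $\alpha_0$.* Let epoch $0$ advance the clock by $\tau\le H/2$, and put $\mu=\min\{\tau,1\}$. The change in $z$ satisfies

$$s_z^2\ge160H(1-2^{-\tau})^2\ge40H\mu^2.$$

In case (c), Lemma 4.2(i) and (17) give

$$\|s_\zeta\|^2=\beta(1-2^{-\tau})^2\sum_i4^{\vartheta_1-\vartheta_i}\le2\beta\mu^2.$$

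Together with Lemma 4.2(ii), this shows in every case that the coordinates other than $z$ contribute at most $20H\mu^2\le s_z^2/2$ to $\|s_1\|^2$. Their contribution to $s_1^Ty_1$ has absolute value at most the same amount, because $\phi$ is $1$-smooth and $p$ does not move. Hence $\|s_1\|^2/|s_1^Ty_1|\le3$, and so $mu_1\le3\beta$.

*Step 4: the stepsize stays small.* Put $M=800\beta^2$ in case (a), and $M=800\beta$ otherwise. We show by induction that $mu_k\le M$ for $1\le k\le K$.

Suppose this holds up to some $k<K$. Since also $mu_j\le H$, each epoch $1\le j\le k$ advances the clock by at most $1600B$. The clock is therefore below $J$ at the end of epoch $k$. Let $\tau$ be its advance in that epoch, so that $1+\tau\le3M$.

By (16), $u_{k+1}\le\max\{u_k,\beta r_{k+1}/m\}$. It is thus enough to prove $\beta r_{k+1}\le M$. The coordinate $z$ contributes equally to $s_{k+1}$ and $y_{k+1}$, so it preserves any upper bound on their ratio that is at least $1$.

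In case (a), Lemma 4.2(ii) gives $r_{k+1}^2\le192(1+\tau)\le576M$. Hence $\beta^2r_{k+1}^2\le M^2$.

In case (b), the $p$-component of $y_{k+1}$ equals $s_x$. Hence $r_{k+1}\le1$.

In case (c), Lemma 4.2(i) and (17) give

$$\|s_\zeta\|^2\le\beta\sum_{i\ge k+1}4^{\vartheta_{k+1}-\vartheta_i}+\beta\sum_{i\le k}4^{1+\vartheta_i-\vartheta_k}\le10\beta.$$

The coordinate $\zeta_{k+1}$ alone gives $\|y_{k+1}\|\ge\sqrt\beta(1-2^{-1/2})\ge\sqrt\beta/4$. Therefore

$$r_{k+1}^2\le\frac{16}\beta\big(12(1+\tau)+10\beta\big)\le\frac{736M}\beta,$$

and again $\beta^2r_{k+1}^2\le M^2$.

The clock thus stays below $J$ during the first $K$ epochs. At every iterate, some $j$ has $\Lambda(x_j)\ge\frac12$. In (3), use the trial point that increases this $x_j$ by $\Lambda(x_j)/L$. It gives $\mathcal D\ge\Lambda(x_j)^2\ge\frac14>\epsilon$. □

With $\beta=2b$, every epoch costs at least $n$ component gradients and $B\le4b^2$. Under the hypotheses of Theorem 4.3, a bounded batch size therefore forces $\Omega(nL\Delta/\epsilon)$ component gradients, however $m$, $q$, $\omega$ and $\alpha_0$ are chosen.

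### 4.3. Comparisons of complexity

**Corollary 4.4.** *Let $n\ge2^{15}$, $1\le b\le n^{2/3}$, $\beta=2b$ and $m=\lfloor n/b\rfloor$. Suppose that*

$$\overline\alpha=\frac b{16Ln^{2/3}},\qquad\underline\alpha\le\min\Big\{\overline\alpha,\frac{2b}{mL}\Big\},\qquad\frac{L\Delta}\epsilon\ge2^{17}n^{1/3}\ln(2b).$$

*Over instances of all dimensions, the worst-case expected number of component gradients used in the first $K_\epsilon$ epochs of Algorithm 1 is*

$$\Theta\Big(\Big(\frac n{b^2}+n^{2/3}\Big)\frac{L\Delta}\epsilon\Big)$$

*for $R=0$ with random lengths. It is*

$$\Theta\Big(\Big(\frac nb+n^{2/3}\Big)\frac{L\Delta}\epsilon\Big)$$

*for $R=0$ with fixed lengths. The second bound also holds, under either length rule, for the class of all convex regularizers and for the class of multiples of $\|\cdot\|_1$.*

*Proof.* Condition (5) holds, and $1\le n^{1/3}/32\le H\le n^{1/3}/16$. Each epoch costs between $n$ and $3n$ component gradients. Combine Theorems 3.3, 3.5 and 4.3. The assumption on $\epsilon$ absorbs the additive terms in the upper bounds. □

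**Table 1.** Component gradients in units of $L\Delta/\epsilon$, for $b\le n^{2/3}$. The last three rows assume the setting of Corollary 4.4.

| Method and problem class | Complexity | Order of $b$ at which it reaches $n^{2/3}$ |
|---|---|---|
| Prox-GD | $O(n)$ | – |
| VM-SVRG at the stepsize bound of [24] | $O(n/\sqrt b)$ | $n^{2/3}$ |
| Constant stepsize $b/(16Ln^{2/3})$, convex $R$ (Section 3.1) | $O(n^{2/3})$ | $1$ |
| BB metric, convex $R$ or $\ell_1$ | $\Theta(n/b+n^{2/3})$ | $n^{1/3}$ |
| BB metric, $R=0$, fixed lengths | $\Theta(n/b+n^{2/3})$ | $n^{1/3}$ |
| BB metric, $R=0$, random lengths | $\Theta(n/b^2+n^{2/3})$ | $n^{1/6}$ |

At $b\asymp n^{1/6}$, randomizing the epoch length improves the worst-case complexity on smooth problems by a factor of order $n^{1/6}$. The table also shows that the BB rule never improves the worst-case order of the constant stepsize equal to its upper safeguard.

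## 5. Conclusion

Under the hypotheses of Corollary 4.4, an epoch of VM-SVRG is worth $\Theta(\min\{b^2,n^{1/3}\})$ gradient steps in the worst case on smooth nonconvex problems. Fixing the epoch length or adding an $\ell_1$ penalty reduces this to $\Theta(\min\{b,n^{1/3}\})$.

The lower bounds concern the update (2), and their dimension depends on the parameters, including $\omega$. The term $n^{2/3}$ in them comes from the chosen safeguard, and we have not shown that (5) is necessary. Corollary 3.6 gives upper bounds only. It remains open whether a secant built from gradient mappings restores the factor $b^2$ for regularized problems.
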